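# Minimax efficiency in the zone of moderate deviation probabilities without the Lindeberg condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax lower bounds for the probabilities of moderate deviations of size $u_n$ when no Lindeberg type condition is imposed. The observations are independent, their densities are continuously differentiable in quadratic mean, and each observation carries little information on the scale $u_n$. In dimension at least two, an upper bound on the Fisher information implies the Gaussian lower bound for the corresponding confidence ellipsoids. If the parameter ranges over a ball of radius $u_n$, we obtain the exact Gaussian asymptotics as a lower bound. For observations with bounded information this holds in the zone $nu_n^4\to0$, which cannot be widened. In dimension one the Gaussian exponent can be doubled. Under an $L_2$-linearization assumption we find the sharp factor for every neighbourhood of radius $Lu_n$, $L\ge1$.

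## 1. Introduction

We observe independent random variables $X_{n1},\dots,X_{nn}$. Their distributions may depend on $n$ and $i$ and are determined by an unknown parameter $\theta$ in an open set $\Theta\subset\mathbb R^d$. Let $\Upsilon_n(\theta)$ be the Fisher information matrix of the whole sample. We ask how small the probabilities $\mathbf P_\theta(|\hat\theta_n-\theta|\ge u_n)$ can be, uniformly near a point $\theta_0$, when $u_n^2\Upsilon_n$ is large.

The known lower bounds are of two kinds. Those of the first kind compare the experiment with a Gaussian shift, as in the Hájek–Le Cam theorem [7, 9]. For identically distributed observations, bounds on the logarithmic asymptotics were obtained in [3, 11]. A general theory is given in [10]. Bounds on the exact asymptotics were obtained in [3, 4]. They use moments of order $2+\lambda$ of the score and hold in the zone $nu_n^{2+\lambda}\to0$, $0<\lambda\le1$. A bound with the sharp exponent for location families smoothed by Gaussian noise is given in [6].

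Inhomogeneous observations were treated by Ermakov [5, Theorem 2.6]. He assumes a bounded condition number of $\Upsilon_n$, a uniform linearization of the densities, and a Lindeberg type condition. The last condition truncates the scores at the level $\varepsilon u_n^{-1}$, far below the level $\varepsilon\Upsilon_n^{1/2}$ that suffices in the Hájek–Le Cam theorem.

Bounds of the second kind hold for all experiments. The standard one states that the sum of the error probabilities of a test is at least half the squared Hellinger affinity [9]. It gives twice the Gaussian exponent.

Our aim is to find what remains of the minimax bound in [5] without the Lindeberg type condition. We assume that the densities are continuously differentiable in quadratic mean and that the information in each observation is $o(u_n^{-2})$. The answer depends on the dimension.

For $d\ge2$, with errors measured in the metric of a matrix that bounds the information, none of the three assumptions of [5] is needed. The Gaussian exponent follows from a finite-sample inequality, although the experiment may be far from Gaussian on the scale $u_n$. In an optimal zone we also recover the exact asymptotics of the Gaussian minimax risk over a ball of radius $u_n$.

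For $d=1$ the bound fails. If the linearization assumption is kept, the exponent on a neighbourhood of radius $Lu_n$ can exceed the Gaussian one by an explicit factor $\kappa(L)\in(1,2]$, and by no more. We consider only minimax bounds, not the pointwise bounds of [5].

The proofs use the change of measure of Chernoff [2] and of Shannon, Gallager and Berlekamp [12]. For a mirror-symmetric pair of hypotheses, the Chernoff exponent is determined by the Hellinger affinity. This fact is used, for example, in [14]. Our experiments need not have any symmetry. Instead we rotate a pair of parameter points until they change places, and stop where the mean log-likelihood ratio under the new measure vanishes. The exact asymptotics then follow from an inequality for sums of independent variables that needs no non-lattice condition.

The lower bounds and the examples showing their sharpness are in Section 2. The inequality for sums is proved in Section 3. It uses an estimate for Poisson variables, which is proved in Section 4.

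We write $\Phi$ for the standard normal distribution function, $\mathbf E[\xi;B]$ for $\mathbf E\,\xi\mathbf 1(B)$, and $\|\cdot\|$ for the $L_2$ norm of a function or the operator norm of a matrix. The letter $C$ denotes positive constants. The index $n$ is often omitted in proofs.

## 2. Lower bounds for independent inhomogeneous observations

### 2.1. Main assumption

Let $X_{ni}$ have density $f_{ni}(\cdot,\theta)$ with respect to a $\sigma$-finite measure $\mu$, and put $s_{ni}(\theta)=f_{ni}^{1/2}(\cdot,\theta)$. Fix $\theta_0$, $L\ge1$ and $u_n>0$ such that $U_n=\{\theta:|\theta-\theta_0|\le Lu_n\}\subset\Theta$.

**A.** Each $s_{ni}$ is a continuously differentiable map from some neighbourhood of $U_n$ to $L_2(\mu)$.

No uniformity in $n$ or $i$ is required. Put
$$
I_{ni}(\theta)=4\int\dot s_{ni}(\theta)\dot s_{ni}(\theta)^T d\mu,\qquad 
\Upsilon_n=\sum_{i=1}^nI_{ni},\qquad 
\delta_n=u_n^2\max_i\sup_{\theta\in U_n}\|I_{ni}(\theta)\|.
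$$
The minimax risk is
$$
R_n(L)=\inf_{\hat\theta_n}\sup_{\theta\in U_n}\mathbf P_\theta(|\hat\theta_n-\theta|\ge u_n).
$$
Lower bounds for $R_n(1)$ apply to all larger neighbourhoods. Some restriction on $\delta_n$ is unavoidable: one observation from a smooth location family with small enough support gives zero risk.

### 2.2. Two-point lower bound

Assume **A** and $\delta_n<2$. Take $\theta',\theta''\in U_n$ with $\theta''-\theta'=2u_ne$, $|e|=1$, and put $p_i=s_{ni}(\theta')$, $q_i=s_{ni}(\theta'')$. By the Cauchy–Schwarz inequality,
$$
\|p_i-q_i\|^2\le\frac{u_n}2\int_0^{2u_n}e^TI_{ni}(\theta'+te)e\,dt\le\delta_n. \tag{2.1}
$$
Hence $\rho_i=\int p_iq_i\,d\mu=1-\|p_i-q_i\|^2/2>0$. Let $\mathbf E$ denote expectation under the product measure with marginal densities $p_iq_i/\rho_i$, and put
$$
Y_i=\log\frac{p_i}{q_i}(X_{ni}),\qquad Y=\sum_iY_i .
$$
We call the pair $(\theta',\theta'')$ *balanced* if $\mathbf EY=0$.

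**Lemma 2.1.** *The mean $\mathbf EY$ is continuous in $(\theta',\theta'')$ and changes sign when the points are interchanged. Suppose the pair is balanced and $\sum_i\|p_i-q_i\|^2\le x^2$. Then, with $\bar x=x(1-\delta_n/2)^{-1/2}$,*
$$
R_n(L)\ge\tfrac12\exp\{-\bar x^2/2-\bar x\}.
$$

*Proof.* The function $pq\log(p/q)$, extended by zero to $pq=0$, is continuous, antisymmetric and bounded in absolute value by $p^2+q^2$. Since $s_{ni}$ is continuous in $L_2(\mu)$, the first assertion follows.

The events $|\hat\theta_n-\theta'|<u_n$ and $|\hat\theta_n-\theta''|<u_n$ are disjoint. Therefore
$$
2R_n(L)\ge\int\min\Bigl(\prod_ip_i^2,\prod_iq_i^2\Bigr)d\mu^n=\Bigl(\prod_i\rho_i\Bigr)\mathbf Ee^{-|Y|}. \tag{2.2}
$$
Put $\eta_i=1/\rho_i-1$. Then
$$
\mathbf Ee^{\pm Y_i}\le1+\eta_i,\qquad \eta_i\le\frac{\delta_n}{2-\delta_n},\qquad 2\sum_i\eta_i\le\bar x^2,\qquad \prod_i\rho_i\ge e^{-\bar x^2/2}. \tag{2.3}
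$$
Since $y^2\le2(\cosh y-1)$, we have $\operatorname{Var}Y\le\bar x^2$. For a balanced pair, Jensen's inequality gives $\mathbf Ee^{-|Y|}\ge e^{-\bar x}$. ∎

### 2.3. Lower bounds for moderate deviations. Multidimensional parameter

In this subsection $d\ge2$ and $L=1$. Choose any two-dimensional subspace $\Pi_n\subset\mathbb R^d$ and put
$$
x_n^2=\max_{e\in\Pi_n,\,|e|=1}\frac{u_n}2\int_{-u_n}^{u_n}e^T\Upsilon_n(\theta_0+te)e\,dt,\qquad 
\bar x_n=\frac{x_n}{\sqrt{1-\delta_n/2}} .
$$
If $\Upsilon_n$ is constant, the best choice of $\Pi_n$ makes $x_n^2/u_n^2$ its second smallest eigenvalue.

**Theorem 2.1.** *Let $d\ge2$, let **A** hold and let $\delta_n<2$. Then*
$$
R_n(1)\ge\tfrac12\exp\{-\bar x_n^2/2-\bar x_n\}.
$$

**Theorem 2.2.** *Let $d\ge2$, let **A** hold, and let $x_n\to\infty$, $\delta_n\to0$. Then $R_n(1)\ge(1-o(1))\Phi(-\bar x_n)$. If in addition $x_n^2\delta_n\to0$, then*
$$
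\liminf_{n\to\infty}\frac{R_n(1)}{\Phi(-x_n)}\ge1. \tag{2.4}
$$

The next theorem shows that the constant in (2.4) is attained, and that $x_n^2\delta_n\to0$ cannot be relaxed to $x_n^2\delta_n=O(1)$.

**Theorem 2.3.** *For every $d\ge2$ there are two models of identically distributed observations that satisfy **A**, with $x_n^2=nu_n^2$ and $\delta_n=u_n^2$ for small $u_n$, and have the following properties. In the first, $R_n(1)=\Phi(-x_n)$. In the second, if $nu_n^2\to\infty$ and $nu_n^6\to0$, then*
$$
R_n(1)=(1+o(1))\,e^{-nu_n^4/12}\,\Phi(-x_n).
$$

Applying Theorem 2.1 to the parameter $J_n^{1/2}(\theta-\theta_0)$ gives the bound for confidence ellipsoids. The condition numbers of the matrices $J_n$ are arbitrary.

**Corollary 2.1.** *Let $d\ge2$, let $J_n$ be positive definite matrices and let $z_n\to\infty$. Suppose **A** holds with $U_n$ replaced by $E_n=\{\theta:|J_n^{1/2}(\theta-\theta_0)|\le z_n\}$. Suppose that on $E_n$ we have $\Upsilon_n\le J_n$ and $z_n^2I_{ni}\le\varepsilon_nJ_n$ for all $i$, where $\varepsilon_n\to0$. Then for any estimators*
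$$
\liminf_{n\to\infty}\frac2{z_n^2}\log\sup_{\theta\in E_n}\mathbf P_\theta\bigl(|J_n^{1/2}(\hat\theta_n-\theta)|\ge z_n\bigr)\ge-1 .
$$

**Remark 2.1.** Consider a fixed model of identically distributed observations satisfying **A**, with $d\ge2$. Suppose its information matrix is twice differentiable and equals the identity at $\theta_0$. Then $x_n^2=nu_n^2(1+O(u_n^2))$, so
$$
R_n(1)\ge(1-o(1))\Phi(-u_n\sqrt n)\quad\text{if } nu_n^2\to\infty,\ nu_n^4\to0 .
$$
This zone is wider than that of [4], and only second moments of the score are used. The theorem of [4] concerns larger neighbourhoods and gives a larger bound, so neither result contains the other.

*Proof of Theorems 2.1 and 2.2.* Consider the pairs $(\theta_0-u_ne,\theta_0+u_ne)$, where $e$ runs over the unit circle of $\Pi_n$. By Lemma 2.1, $\mathbf EY$ is a continuous odd function on this circle, so it has a zero. For the corresponding pair, (2.1) gives $\sum_i\|p_i-q_i\|^2\le x_n^2$. Theorem 2.1 follows from Lemma 2.1.

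Under the assumptions of Theorem 2.2, relations (2.3) allow us to apply Theorem 3.1 below with $x=\bar x_n$. By (2.2),
$$
R_n(1)\ge(1-o(1))\frac{e^{-\bar x_n^2/2}}{\sqrt{2\pi}\,\bar x_n}=(1-o(1))\Phi(-\bar x_n).
$$
If $x_n^2\delta_n\to0$, then $\bar x_n^2-x_n^2\to0$, and (2.4) follows. ∎

*Proof of Theorem 2.3.* Let $\theta_0=0$. In both models below, $T=\sum_iX_{ni}$ is a vector in $\mathbb R^d$ that is nonzero almost surely. For $|\theta|\le u$, the estimator $\varepsilon T/|T|$ can have error at least $u$ only if $|\theta|\ge u-\varepsilon$ and $\theta^TT/|T|\le\varepsilon/2$. Let $\varepsilon\to0$ with $n$ fixed. By compactness and the continuity of $\mathbf P_\theta$ in total variation,
$$
R_n(1)\le\sup_{|e|=1}\mathbf P_{ue}(e^TT\le0). \tag{2.5}
$$
The first model is the standard Gaussian shift. For it, both (2.2) and (2.5) give $\Phi(-x_n)$.

In the second model $\mu$ is the uniform distribution on the sphere $|\xi|=\sqrt d$, and for small $|\theta|$
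$$
s(\theta)(\xi)=\cos(|\theta|/2)+\sin(|\theta|/2)\,\theta^T\xi/|\theta| .
$$
This function is positive, is smooth in $\theta$ and has norm one. The information equals one in the radial direction and is at most one in the others. Every pair $\mp ue$ is balanced, with $\rho_i=\cos u$. Thus (2.2) and Theorem 3.1 give
$$
R_n(1)\ge(1-o(1))\frac{\cos^nu}{\sqrt{2\pi}\,x_n}.
$$

For the upper bound put $\zeta=e^T\xi$ and $\tau=\tan(u/2)$. We have
$$
(1+\tau\zeta)^2e^{-2\tau\zeta}=(1-\tau^2\zeta^2)e^{r(\zeta)},
$$
where $r$ is odd and $r=O(u^3)$. Hence $M:=\mathbf E_{ue}e^{-2\tau\zeta}=(1+O(u^6))\cos u$. Under the measure with density $e^{-2\tau\zeta}/M$ relative to $\mathbf P_{ue}$, the bounded variable $\zeta$ has mean $O(u^3)$ and variance $1+O(u^2)$. Write $\tilde{\mathbf E}$ for expectation under the product of these measures. By the Berry–Esseen theorem,
$$
\mathbf P_{ue}(e^TT\le0)=M^n\,\tilde{\mathbf E}[\exp(2\tau e^TT);e^TT\le0]
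=M^n\Bigl(\frac{1+o(1)}{\sqrt{2\pi}\,x_n}+O(n^{-1/2})\Bigr).
$$
It remains to note that $n^{-1/2}=o(1/x_n)$ and $\cos^nu=\exp\{-nu^2/2-nu^4/12+o(1)\}$. ∎

### 2.4. Lower bounds for moderate deviations. One-dimensional parameter

Let $d=1$, and now put $x_n^2=u_n^2\Upsilon_n(\theta_0)$. We keep the linearization assumption of [5, Remark 2.1], written so as to include the singular components.

**B.** $\displaystyle\sup_{|t|\le Lu_n}\sum_i\|s_{ni}(\theta_0+t)-s_{ni}(\theta_0)-t\dot s_{ni}(\theta_0)\|^2=o(x_n^2)$.

For $p,q\ge0$ and $0<a\le1/2$ define
$$
\varphi_a(p,q)=ap^2+(1-a)q^2-p^{2a}q^{2-2a},\qquad 
\kappa(L)=2\sup_{0<a\le1/2}\varphi_a(L-1,L).
$$

**Theorem 2.4.** *Let $d=1$ and $L\ge1$. Let **A** and **B** hold, and let $x_n\to\infty$, $\delta_n\to0$. Then*
$$
\liminf_{n\to\infty}\frac2{x_n^2}\log R_n(L)\ge-\kappa(L).
$$
*Here $\kappa(1)=2$ and $1<\kappa(L)\le\min(2,1+2/L)$.*

**Theorem 2.5.** *Let $L\ge1$, $\theta_0=0$, $u_n\to0$ and $nu_n^2\to\infty$. Let the $X_{ni}$ be Poisson with mean $(\theta+(L+1/n)u_n)^2/4$. Then the assumptions of Theorem 2.4 hold, and*
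$$
\lim_{n\to\infty}\frac2{x_n^2}\log R_n(L)=-\kappa(L).
$$

In this example the score at $\theta_0$ has variance one and fourth moment $O(u_n^{-2})=o(n)$. So the classical Lindeberg condition holds, and it cannot replace the stronger condition of [5]. The doubling of the exponent at a vanishing Poisson intensity is familiar from Kennedy's optical receiver [8].

*Proof of Theorem 2.4.* Write $\varphi_a(p,q)=(q-p)^2\omega_a(q/p)$, where $\omega_a$ is continuous on $[0,\infty]$ and $\omega_a(\infty)=1-a$. The function $r\mapsto\varphi_a(1,r)$ has a double zero at $r=1$. Its second derivative
$$
2(1-a)\bigl(1-(1-2a)r^{-2a}\bigr)
$$
is nondecreasing. By Taylor's formula, $\omega_a$ is nondecreasing, and for $r\ge1$ it is at most half of this derivative.

Put $r_L=L/(L-1)\in(1,\infty]$. Then $\varphi_a(L-1,L)=\omega_a(r_L)\le\min(1,1/2+1/L)$, and $\kappa(1)=2$. Moreover $\omega_{1/2}=1/2$, while for $r>1$
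$$
\partial_a\varphi_a(1,r)\big|_{a=1/2}=1-r^2+2r\log r<0 .
$$
Hence $\kappa(L)>1$.

Consider the pairs $\theta''=\theta'+2u$ in $U_n$. By **B**, $\sum_i\|p_i-q_i\|^2=(1+o(1))x^2$ uniformly over them. If one of them is balanced, Lemma 2.1 gives the required bound. Otherwise $\mathbf EY$ has the same sign for all of them. After reflecting the parameter about $\theta_0$ if necessary, we may assume that it is positive.

Take the pair with $\theta''=\theta_0+Lu$ and put
$$
\Lambda(a)=\sum_i\log\int p_i^{2a}q_i^{2-2a}d\mu,\qquad 0<a<1 .
$$
This function is convex and nonpositive, and $\Lambda'(1/2)=2\mathbf EY>0$. Fix $\varepsilon\in(0,1/2)$ and let $a$ minimize $\Lambda$ on $[\varepsilon,1/2]$. Then either $\Lambda'(a)=0$, or $a=\varepsilon$ and, by convexity, $0\le\Lambda'(a)\le-\Lambda(a)/(1-\varepsilon)$.

Let $\mathbf E_a$ refer to the product measure with marginal densities proportional to $p_i^{2a}q_i^{2-2a}$. The normalizing constants are $1-\int\varphi_a(p_i,q_i)d\mu\ge1-\delta_n$, and $2\mathbf E_aY=\Lambda'(a)$. Since
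$$
p^{2a}q^{2-2a}\log^2(p/q)\le C_\varepsilon(p-q)^2,
$$
the variance of $Y$ under this measure is at most $C_\varepsilon x^2$. The integral in (2.2) equals
$$
e^{\Lambda(a)}\mathbf E_a\min(e^{2(1-a)Y},e^{-2aY})\ge e^{\Lambda(a)-a\Lambda'(a)}\,\mathbf E_ae^{-2|Y-\mathbf E_aY|}.
$$
Consequently
$$
\log(2R_n(L))\ge-\frac{1+o(1)}{1-\varepsilon}\sum_i\int\varphi_a(p_i,q_i)\,d\mu-C_\varepsilon x. \tag{2.6}
$$

For $L=1$ it suffices to use $\omega_a\le1$ and let $\varepsilon\to0$. For $L>1$ put
$$
w_i=Lp_i-(L-1)q_i-s_{ni}(\theta_0-Lu).
$$
By **B**, $\sum_i\|w_i\|^2=o(x^2)$. Since $s_{ni}\ge0$, we have $q_i-r_Lp_i\le|w_i|/(L-1)$. Fix $r>r_L$. On the set $q_i>rp_i$ we get $q_i\le C|w_i|$, so these sets contribute $o(x^2)$ to the sum in (2.6). Their complements contribute at most $(1+o(1))\omega_a(r)x^2$. Let $n\to\infty$, then $r\downarrow r_L$, and then $\varepsilon\to0$. ∎

*Proof of Theorem 2.5.* Here $I_{ni}=1$ on $U_n$, so $x^2=nu^2$ and $\delta_n=u^2$. The curve $t\mapsto(e^{-t^2/8}(t/2)^j/\sqrt{j!})_{j\ge0}$ is twice continuously differentiable in $\ell_2$. Hence **A** holds, and the left side of **B** is $O(nu^4)=o(x^2)$. It remains to construct an estimator.

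The sum $S$ of the observations is Poisson with mean $x^2\tau^2$, where
$$
\tau=\frac{\theta+(L+1/n)u}{2u}\in\Bigl[\frac1{2n},L+\frac1{2n}\Bigr].
$$
Put $K(z,\tau)=z\log(z/\tau^2)-z+\tau^2$. This function is nonnegative and convex in $\tau$, and
$$
aK(z,\tau)+(1-a)K(z,\tau')=K(z,\tau^a\tau'^{\,1-a})+\varphi_a(\tau,\tau'). \tag{2.7}
$$
Fix $a\in(0,1/2]$ and $0<c<\varphi_a(L-1,L)$. The admissible values of $\tau$ with $K(S/x^2,\tau)\le c$ form an interval, possibly empty. By Chernoff's bound, it misses the true value with probability at most $2e^{-cx^2}$.

Suppose the interval contained both $\tau$ and $\tau+1$. Then (2.7) would give $\omega_a(1+1/\tau)\le c$ with $\tau\le L-1+1/(2n)$. For large $n$ this contradicts the monotonicity and continuity of $\omega_a$. So the length is less than one, and the midpoint gives an estimator of $\theta$ with risk at most $2e^{-cx^2}$. Finally, $c$ can be taken arbitrarily close to $\kappa(L)/2$. ∎

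We do not know whether, for $d=1$ and without **B**, the sharp factor still tends to one as $L\to\infty$.

## 3. Lower bound for sums of independent random variables

In this section all objects depend on $n$.

**Theorem 3.1.** *Let $Y_1,\dots,Y_n$ be independent and let $Y=\sum_iY_i$. Suppose that*
$$
\mathbf EY=0,\qquad \mathbf Ee^{\pm Y_i}\le1+\eta_i,\qquad \max_i\eta_i\to0,\qquad 2\sum_i\eta_i\le x^2,\qquad x\to\infty .
$$
*Then $\liminf_{n\to\infty}x\,\mathbf Ee^{-|Y|}\ge\sqrt{2/\pi}$.*

*Proof.* We have $|\mathbf EY_i|\le\eta_i$ and $\mathbf EY_i^2\le2\eta_i$. Let $(Y_i')$ be an independent copy of $(Y_i)$, and put $D_i=Y_i'-Y_i$. A superscript $(i)$ means that $Y_i$ is replaced by $Y_i'$. The assumptions give
$$
\sum_i\mathbf E\sinh^2(Y_i/2)\le\frac{x^2}4,\qquad 
\sum_i\mathbf E\sinh^2(D_i/2)\le(1+o(1))\frac{x^2}2. \tag{3.1}
$$
Put $\sigma^2=\operatorname{Var}Y$ and $\ell=2\log x$. Since $y/\sinh(y/2)$ decreases on $(0,\infty)$, (3.1) implies that for every $\gamma>1$
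$$
\sum_i\mathbf E[Y_i^2;|Y_i|>\gamma\ell]+\sum_i\mathbf E[D_i^2;|D_i|>\gamma\ell]\to0. \tag{3.2}
$$
Passing to subsequences, we may assume that $\sigma/\ell$ either tends to infinity or is bounded.

**Case 1: $\sigma/\ell\to\infty$.** By (3.2) and Lindeberg's theorem, $Y/\sigma$ is asymptotically standard normal.

Let $g$ be the distribution function with density $e^{-|y|}/2$, and put $h(t)=t(e^{t/2}-1)/2\ge0$. With the convention $\operatorname{sgn}0=1$, we have for all $y,y'$
$$
(y'-y)(g(y')-g(y))\le e^{-|y|}h((y-y')\operatorname{sgn}y)+e^{-|y'|}h((y'-y)\operatorname{sgn}y'). \tag{3.3}
$$
If the signs agree, this is an identity. If they differ, it reduces to $e^{-|y|}+e^{-|y'|}\ge2e^{-(|y|+|y'|)/2}$.

Put
$$
h_*(t)=h(t)\mathbf 1(|t|\le2\ell),\qquad V_\pm=\sum_i\mathbf E[h_*(\pm D_i)\mid Y_i].
$$
The variables $D_i$ are symmetric, $\sum_i\mathbf ED_i^2=2\sigma^2$, and $h(t)+h(-t)=t\sinh(t/2)$. Hence (3.1) and the Cauchy–Schwarz inequality give
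$$
\mathbf EV_\pm\le\frac12\sum_i\mathbf E[D_i\sinh(D_i/2)]\le(1+o(1))\frac{\sigma x}2,
$$
$$
\operatorname{Var}V_\pm\le4\ell^2\sum_i\mathbf E\sinh^2(D_i/2)=o(\sigma^2x^2).
$$

Fix $\varepsilon>0$. Let $\psi$ equal one on $[0,1/2+\varepsilon]$, vanish on $[1/2+2\varepsilon,\infty)$, and be linear in between. Put $\chi=\psi(\max(V_+,V_-)/(\sigma x))$. Then $\chi\to1$ in probability. Since $V_\pm$ are sums of independent terms,
$$
\sum_i\mathbf E(\chi^{(i)}-\chi)^2\le\frac{2(\operatorname{Var}V_++\operatorname{Var}V_-)}{\varepsilon^2\sigma^2x^2}\to0. \tag{3.4}
$$

For $G=\chi g(Y)$ we use the exchangeable pair identity (see Stein [13])
$$
\mathbf E[YG]=\frac12\sum_i\mathbf E[D_i(G^{(i)}-G)]. \tag{3.5}
$$
It follows from $\mathbf EY=0$ and $\operatorname{Cov}(Y_i,G)=-\mathbf E[D_iG]=\mathbf E[D_iG^{(i)}]$. By asymptotic normality and the uniform integrability of $Y/\sigma$, the left side of (3.5) equals $(1+o(1))\sigma/\sqrt{2\pi}$.

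On the right side, the events $|D_i|>2\ell$ contribute $o(1)$ by (3.2). On their complements we use
$$
|G^{(i)}-G|\le\min(\chi,\chi^{(i)})\,|g(Y^{(i)})-g(Y)|+|\chi^{(i)}-\chi| .
$$
The last term contributes $o(\sigma)$, by (3.4) and the Cauchy–Schwarz inequality. To the first term we apply (3.3), and then interchange $Y_i$ and $Y_i'$ in the second summand. Its contribution is at most
$$
\sum_i\mathbf E\bigl[\chi e^{-|Y|}h_*(-D_i\operatorname{sgn}Y)\bigr]
\le\mathbf E\bigl[\chi e^{-|Y|}\max(V_+,V_-)\bigr]
\le(\tfrac12+2\varepsilon)\,\sigma x\,\mathbf Ee^{-|Y|}.
$$
Divide by $\sigma$, let $n\to\infty$, and then let $\varepsilon\to0$. This proves the theorem in Case 1.

**Case 2: $\sigma=O(\ell)$.** Put $Z_i=(Y_i-\mathbf EY_i)/\ell$ and $W=\sum_iZ_i=Y/\ell$. The measures $\mathcal K_n(dz)=z^2\sum_i\mathbf P(Z_i\in dz)$ have bounded mass. By (3.2), along a further subsequence they converge weakly to a measure $\mathcal K$ on $[-1,1]$. Also $\max_i\mathbf EZ_i^2\to0$. By the limit theorem for arrays with bounded variances [1, Section 28], $W$ converges in distribution to a centred infinitely divisible variable $W_\infty$ with characteristic function
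$$
\exp\int(e^{itz}-1-itz)z^{-2}\,\mathcal K(dz).
$$

If $\mathbf P(|W_\infty|<1/2)>0$, then for some $a<1/2$
$$
x\,\mathbf Ee^{-|Y|}\ge x^{1-2a}\,\mathbf P(|W|<a)\to\infty .
$$
So suppose that the support of $W_\infty$ misses $(-1/2,1/2)$. Then $W_\infty$ has no Gaussian component, $\mathcal K\ne0$, and the support has points on both sides of this interval.

The support of an infinitely divisible law is mapped into itself by adding any point of the support of its Lévy measure. An arithmetic progression with step at most one can cross $(-1/2,1/2)$ without entering it only if its step is one and it contains $\pm1/2$. Therefore $\mathcal K$ is concentrated on $\{1,-1\}$, and
$$
W_\infty=N_1-N_2-(\lambda_1-\lambda_2),\qquad \lambda_1-\lambda_2=k+\tfrac12,\quad k\in\mathbb Z,
$$
where $N_1,N_2$ are independent Poisson variables with means $\lambda_1=\mathcal K\{1\}$ and $\lambda_2=\mathcal K\{-1\}$. Changing the signs of all $Y_i$ if necessary, we may assume $k\ge0$.

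Put $B_i=\{Z_i>3/4\}$, $M=\sum_i\mathbf 1(B_i)$ and $M_-=\sum_i\mathbf 1(Z_i<-3/4)$. Then $b:=\mathbf EM\to\lambda_1$, and $(M,M_-)$ converges in distribution to $(N_1,N_2)$ by the Poisson limit theorem. The convergence of $\mathcal K_n$ also gives $\operatorname{Var}(W-M+M_-)\to0$. Thus $(M,W)$ converges in distribution to $(N_1,W_\infty)$.

Let $B_i'$ be the event $B_i$ for $Y_i'$, and put
$$
C_i=B_i^c\cap B_i'\cap\{Y\le0<Y^{(i)}\}.
$$
On $C_i$ we have $M^{(i)}=M+1$ and $|Y|+|Y^{(i)}|=D_i$. Independence, and the interchange of $Y_i$ and $Y_i'$, give respectively
$$
\sum_i\mathbf E\Bigl[\frac{e^{-|Y|}}b;C_i\Bigr]\le\mathbf E[e^{-|Y|};Y\le0],\qquad
\sum_i\mathbf E\Bigl[\frac{e^{-|Y^{(i)}|}}{M+1};C_i\Bigr]\le\mathbf E[e^{-|Y|};Y>0].
$$
Adding these and using the inequality between arithmetic and geometric means, we get
$$
\mathbf Ee^{-|Y|}\ge\frac2{\sqrt b}\sum_i\mathbf E\bigl[e^{-D_i/2}(M+1)^{-1/2};C_i\bigr].
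$$

Fix $\varepsilon>0$. For large $n$, the event $C_i$ contains $B_i'\cap\{|Y_i|\le\varepsilon,\ |W+1/2|<1/8\}$. Moreover $\max_i\mathbf P(|Y_i|>\varepsilon)\to0$. Hence
$$
\mathbf Ee^{-|Y|}\ge\frac{2e^{-\varepsilon/2}}{\sqrt b}\Bigl(\mathbf E[(N_1+1)^{-1/2};N_1-N_2=k]+o(1)\Bigr)\sum_i\mathbf E[e^{-Y_i/2};B_i].
$$
Since $\mathbf EY=0$ and $Y_i\to\infty$ uniformly on $B_i$,
$$
\sum_i\mathbf E[e^{Y_i};B_i]\le(1+o(1))\sum_i\mathbf E(e^{Y_i}-1-Y_i)\le(1+o(1))\frac{x^2}2 .
$$
Jensen's inequality for $t\mapsto t^{-1/2}$ now gives $\sum_i\mathbf E[e^{-Y_i/2};B_i]\ge(1-o(1))\sqrt2\,b^{3/2}/x$. Therefore
$$
\liminf x\,\mathbf Ee^{-|Y|}\ge2\sqrt2\,\lambda_1\mathbf E[(N_1+1)^{-1/2};N_1-N_2=k],
$$
and Lemma 4.1 below completes the proof. ∎

## 4. An inequality for Poisson random variables

**Lemma 4.1.** *Let $k\ge0$ be an integer, let $m=k+1/2$, and let $t\ge0$. Let $N_1,N_2$ be independent Poisson variables with means $\lambda=t+m$ and $t$. Then*
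$$
H:=\lambda\,\mathbf E[(N_1+1)^{-1/2};N_1-N_2=k]\ge\frac1{2\sqrt\pi}.
$$

*Proof.* Put $y=\lambda t$, $\nu=\lambda+t=\sqrt{m^2+4y}$ and $c_r=\Gamma(r+1/2)/(\Gamma(r)\sqrt r)$. Then
$$
H=\lambda^{k+1}e^{-\nu}\sum_{j\ge0}\frac{y^j}{j!\,(j+k)!\sqrt{j+k+1}}
=\lambda^{k+1}e^{-\nu}\sum_{j\ge0}\frac{c_{j+k+1}\,y^j}{j!\,\Gamma(j+m+1)}. \tag{4.1}
$$
We have $c_r\to1$ and $(c_{r+1}/c_r)^2=1+1/(4r(r+1))$. Multiplying these relations gives $c_r\ge e^{-1/(8r)}$.

**Case $k=0$, $y\le1$.** Here
$$
-\frac d{dy}\log(\lambda e^{-\nu})=\frac{2t}{2t^2+3t/2+1/4}\le\frac2{3/2+\sqrt2}<0.687 .
$$
Keeping three terms of the first series in (4.1), we get
$$
2H\ge e^{-1/2-0.687y}(1+0.707y+0.144y^2).
$$
The right side is log-concave and exceeds $0.5647>\pi^{-1/2}$ at $y=0$ and at $y=1$.

**Case $k=0$, $y\ge1$.** Put $z=2\sqrt y\ge2$. Use $j!\,\Gamma(j+3/2)=\sqrt\pi\,(2j+1)!/2^{2j+1}$ and $c_{j+1}\ge1-1/(8(j+1))$. Then (4.1) gives
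$$
2\sqrt\pi\,H\ge4\lambda e^{-\nu}\Bigl(\frac{\sinh z}z-\frac{\cosh z-1}{4z^2}\Bigr).
$$
Since $2\lambda\ge z+1/2$ and $\nu\le z+1/(8z)$, the right side is at least
$$
\Bigl(1+\frac1{2z}\Bigr)\Bigl(1-\frac1{8z}\Bigr)\Bigl(1-\frac1{4z}\Bigr)(1-e^{-2z})
\ge\Bigl(1+\frac3{64z}\Bigr)(1-e^{-2z})\ge1 .
$$
The last step uses $e^{2z}-1\ge64z/3$ for $z\ge2$.

**Case $k\ge1$.** Fix $m$ and regard all quantities as functions of $t$. Put
$$
A(y)=\sum_{j\ge0}\frac{y^j}{j!\,\Gamma(j+m+1)},\qquad F(t)=\lambda^me^{-\nu}A(y),\qquad a=\frac{A'(y)}{A(y)} .
$$
The number $a$ is the mean of $1/(j+m+1)$, weighted by the terms of $A$. Since $1/(j+k+1)\le5/(4(j+m+1))$, Jensen's inequality in (4.1) gives
$$
H\ge\sqrt\lambda\,F(t)\,e^{-5a/32}. \tag{4.2}
$$

Let $v=-F'/F=\nu(1/\lambda-a)$. From $yA''+(m+1)A'=A$ we obtain
$$
v'=v^2+\frac{2v}\nu-\frac\nu y\bigl((\nu+1)v-1\bigr)\quad(t>0),\qquad v(0)=\frac1{m+1}. \tag{4.3}
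$$
We compare $v$ with the decreasing function
$$
v_0=\frac1{2\lambda}+\frac5{32(\lambda+1/4)^2}.
$$
Put
$$
\Delta=(\nu+1)v_0-1=-\frac{m-1}{2\lambda}+\frac{5(2\lambda-m+1)}{32(\lambda+1/4)^2}.
$$
We have $\Delta<0$ if $m\ge5/2$, and also if $m=3/2$ and $\lambda\le3$. In particular $v(0)>v_0(0)$. If $m=3/2$ and $\lambda>3$, then $\Delta\le1/(16\lambda)$ and $\nu/y\le3/\lambda$, so that $\nu\Delta/y<v_0^2$. Thus at a first point where $v=v_0$, equation (4.3) would give $v'>0>v_0'$, which is impossible. Hence $v>v_0$ for all $t\ge0$.

The modified Bessel function asymptotics $A(y)\sim y^{-m/2}e^{2\sqrt y}(4\pi\sqrt y)^{-1/2}$ shows that $2\sqrt{\pi\lambda}\,F(t)\to1$ as $t\to\infty$. Therefore
$$
\log\bigl(2\sqrt{\pi\lambda}\,F(t)\bigr)=\int_t^\infty\Bigl(v(s)-\frac1{2(s+m)}\Bigr)ds\ge\frac5{32(\lambda+1/4)} .
$$
On the other hand, $v>1/(2\lambda)$ and $\nu\le2\lambda$ give
$$
a=\frac1\lambda-\frac v\nu\le\frac1\lambda-\frac1{4\lambda^2}\le\frac1{\lambda+1/4}.
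$$
Substituting the last two estimates in (4.2), we get $2\sqrt\pi\,H\ge1$. ∎
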